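# When and Why Do Equal Attrition Rates Imply Comparable Arms, If Stability Is Not Assumed

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to diagnose attrition in a randomized experiment is to check that the arms lose units at the same rate. Martel García (2013) justifies this test, without knowledge of the causal graph, by assuming that effects never cancel. This study asks which assumptions on the form of the structural equations can do the same job. I consider any class of continuous real-valued equations, connected in any acyclic graph with any hidden variables and error distributions. Treatment sets a scalar dose, and attrition occurs when some variable crosses a threshold. The class need only be able to build one equation that is one-to-one in a cause and bijective in an error term. I show that equal attrition rates guarantee comparable arms if and only if all the equations are nondecreasing, or all are affine on one common scale. The same condition characterizes the classes that exclude defiers, and those in which causation implies dependence. If the class can also damp effects toward zero, there is nothing in between: a class that fails the condition reproduces every finite causal model, up to the coding of values.

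## 1 Introduction

When some units of an experiment are lost before their outcomes are measured, the units who remain in one arm may differ from those who remain in the other. The most common response is to test whether attrition rates differ across arms (Ghanem, Hirshleifer and Ortiz-Becerra 2022). Martel García (2013) gives this practice a causal foundation. If treatment does not cause attrition then the arms remain comparable, and under *stability* equal rates show that treatment does not cause attrition. Stability is needed because opposing effects might cancel. It is a costly assumption, since effects that almost cancel mislead as much as effects that cancel exactly.

An alternative is to assume something about how causes operate: that effects are linear, or weak, or concave, or of known sign. This study asks which assumptions of this kind make the test valid whatever the causal graph.

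The study finds that there are two. I represent an assumption by the *library* of continuous structural equations it permits. I require only that the library can build one equation, such as $x+e$, that is one-to-one in a cause and bijective in an error. For a scalar treatment dose and threshold-crossing attrition, the test is valid in all models built from the library exactly when the library is *monotone* or *additive* on a common scale (Theorem 3). If the arms may differ in several components, only additivity works. If binary mediators are allowed, only monotonicity works. If both are allowed, no such library works (Theorem 4).

The study also shows how completely the other assumptions fail. If a library that is neither monotone nor additive can also damp effects, it reproduces every finite causal model, including all its counterfactuals (Theorem 2 and Corollary 1). Thus, for a scalar dose and binary measurements, every library with these two abilities has either the identifying power of monotone response or none at all (Corollary 2). This conclusion is not special to attrition. It applies equally to compliance and to probabilities of causation.

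That monotone and additive models are well behaved is elementary. The contribution is the converse. Its main step (Theorem 1) constructs the additive scale from the absence of defiers. The equations need not be smooth, satisfy any algebraic identity, or include any linear function.

## 2 Literature review

The graphical literature explains attrition bias by the paths that selection opens (Hernán, Hernández-Díaz and Robins 2004; Mohan and Pearl 2021). It usually takes the graph as known. Martel García (2013) replaces this knowledge with a test and with stability, also called faithfulness. Robins et al. (2003) and Uhler et al. (2013) show how little faithfulness guarantees near a cancellation. Vollmer et al. (2026) distinguish cancellations that hold for every unit from those that hold only in distribution. They prove that in linear models the two coincide, and give nonlinear examples in which they do not. Theorem 3 determines the libraries in which they coincide when the cause is a randomized two-arm treatment.

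The econometric literature assumes that treatment moves every unit's response decision in the same direction, so that there are no defiers (Imbens and Angrist 1994; Lee 2009). Equal rates then imply comparable arms. Without such an assumption the test does not establish internal validity (Ghanem, Hirshleifer and Ortiz-Becerra 2022). The closest characterization is due to Vytlacil (2002), who shows that absence of defiers is equivalent to a separable latent index for the selection equation. His result describes the reduced form of one variable. It leaves open which mechanisms produce such a reduced form when chained through unknown mediators. Signed graphs supply sufficient conditions (VanderWeele and Robins 2010). Mogstad, Torgovitsky and Walters (2021) show that with several instruments the absence of defiers forces a kind of homogeneity, and the bundled case of Theorem 4 is a counterpart for whole systems of equations.

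The mathematical model for Theorem 2 is the criterion of Post (1941): given constants, Boolean gates generate all Boolean functions unless they are all monotone or all affine. On the real line, linear maps together with one nonlinear function approximate all continuous functions (Kreinovich 1991; Gorban 1998). Ismailov (2026) obtains density from addition, one suitable affine function and one non-affine function. These results already indicate the failure of the test for libraries containing enough linear maps. They all start from a given addition, whereas here the existence of an addition is a conclusion.

The proofs adapt three classical devices. These are the construction of a scale by counting small steps (Krantz et al. 1971), the derivation of a change of variable from derivatives around closed loops (Livšic 1972), and the commutator argument for functional completeness (Maurer and Rhodes 1965; Werner 1974). No theorem from these works is assumed.

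## 3 Introduction to libraries of mechanisms

### 3.1 What is a library?

**Definition 1** (Library). *A* mechanism *is a continuous function $f:\mathbb R^k\to\mathbb R$, for some $k$. A* library *$\mathcal L$ is any set of mechanisms. Its* network functions *form the smallest class that contains the constants and the coordinate projections, and contains $f(p_1,\dots,p_k)$ whenever it contains $p_1,\dots,p_k$ and $f\in\mathcal L$.*

Network functions are the reduced forms of finite directed acyclic graphs whose equations come from $\mathcal L$. They are continuous and closed under composition.

**Definition 2** (Monotone and additive libraries). *A library is* monotone *if every mechanism is nondecreasing in every argument. It is* additive *if there is one continuous strictly increasing function $\psi:\mathbb R\to\mathbb R$ such that every mechanism satisfies*

$$\psi\big(f(x_1,\dots,x_k)\big)=\gamma_0+\gamma_1\psi(x_1)+\dots+\gamma_k\psi(x_k),\tag{1}$$

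*with real coefficients that depend on $f$.*

**Definition 3** (Links and dampers). *A* link *is a network function $n(x,e)$ that is one-to-one in $x$ for each $e$, and a bijection of $\mathbb R$ in $e$ for each $x$. A* damper *is a one-to-one network function $\rho:\mathbb R\to\mathbb R$ whose iterates converge to the same limit from every starting point.*

A link says that noise can move a variable anywhere without erasing the effect of its cause. A damper says that effects can fade along a chain. The single equation $x/2+e$ supplies both. The remaining mechanisms need not be invertible in any argument.

### 3.2 When does a library license the test?

An *experiment* over $\mathcal L$ assigns each unit at random to an arm $Z\in\{0,1\}$. Arm $z$ sets a dose $d_z\in\mathbb R$. A unit is described by an exogenous vector $U$, independent of $Z$, which may have any finite dimension and any joint distribution. Attrition in arm $z$ is

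$$R(z)=\mathbf 1\{p(d_z,U)>c\},$$

for a network function $p$ and a threshold $c$. The latent outcome $Y^*(z)$ is a fixed Borel function of another network function $q(d_z,U)$, and is integrable. Write $R=R(Z)$ and $Y^*=Y^*(Z)$. The outcome is observed when $R=0$. Put

$$\pi_z=P(R=0\mid Z=z),\qquad \Delta=E[Y^*\mid Z=1,R=0]-E[Y^*\mid Z=0,R=0].$$

**Definition 4** (Licensing the test). *$\mathcal L$* licenses the test *if, in every experiment over $\mathcal L$ with $\pi_0=\pi_1>0$,*

$$\Delta=E[Y^*(1)-Y^*(0)\mid R=0].$$

Two extensions appear in Theorem 4. Treatments are *bundled* if the doses may be vectors. *Binary mediators* are allowed if networks may also use the discontinuous equation $\mathbf 1\{x>0\}$. Neither extension is in force unless stated.

### 3.3 Useful lemmas and definitions

**Lemma 1** (Normal form of a link). *A library with a link has one, written $x\oplus e$, that is strictly increasing in both arguments. The solution $e=x\backslash y$ of $x\oplus e=y$ is continuous in $(x,y)$.*

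*Proof.* Each function $n(\cdot,e)$ is strictly monotone. Its direction is the sign of $n(1,e)-n(0,e)$, which is continuous in $e$ and never zero, so the direction does not depend on $e$. The same holds for the other argument. If $n$ decreases in $x$, replace it by $n(n(x,0),e)$. If it then decreases in $e$, replace it by $n(x,n(0,e))$. Finally, for $e=x\backslash y$ the inequalities $x\oplus(e-\varepsilon)<y<x\oplus(e+\varepsilon)$ persist near $(x,y)$. □

I call the map $t\mapsto t\oplus e$ a *shift*. Exactly one shift takes $x$ to $y$, and

$$t\oplus(x\backslash y)>y\iff t>x.\tag{2}$$

The operation $\oplus$ need not be associative or commutative.

**Definition 5** (Effect sets and crossing). *The* effect set *of a network function $p(d,u)$ for the doses $a,b$ is $\{(p(a,u),p(b,u)):u\in\mathbb R^k\}$. A pair $(x,y)$* rises *if $x<y$ and* falls *if $x>y$. An effect set* crosses *if it contains both a rising and a falling pair.*

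**Lemma 2** (Two ways to avoid crossing). *If $\mathcal L$ is monotone or additive, each network function $p(d,u)$ is nondecreasing in a scalar $d$ for all $u$, or nonincreasing for all $u$. If $\mathcal L$ is additive, no effect set crosses even for bundled doses.*

*Proof.* Being nondecreasing, and having the form (1), are both preserved by composition. Under (1), $\psi(p(b,u))-\psi(p(a,u))$ does not depend on $u$. □

**Lemma 3** (A crossing gives all small effects). *Let $\mathcal L$ have a link. If the effect set of $p(d,u)$ crosses, then the effect set of $p(d,u)\oplus e$, with parameters $(u,e)$, contains a neighbourhood of every point $(y,y)$.*

*Proof.* The second set contains $(x,G(x,u))$ for all $x$ and $u$, where $G(x,u)=p(b,u)\oplus(p(a,u)\backslash x)$. Let $u_+$ give a rising pair and $u_-$ a falling one. Then $G(y,u_-)<y<G(y,u_+)$. Hence $G(x,u_-)<x'<G(x,u_+)$ for all $(x,x')$ near $(y,y)$. Apply the intermediate value theorem on the segment from $u_-$ to $u_+$. □

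## 4 Examples and intuition

### 4.1 Example 1: Two paths offset exactly, and the test is right

Let $Y^*=Z+U_1$ and $R=\mathbf 1\{Y^*-Z+U_2>0\}$. The direct effect of treatment on attrition cancels its effect through the outcome. This is the case that Martel García (2013, Table 2) excludes by stability. Yet $R=\mathbf 1\{U_1+U_2>0\}$, so the same units leave in either arm and the comparison is sound. In an additive model, paths that cancel for one unit cancel for all.

### 4.2 Example 2: Every arrow has a known sign, and the test is wrong

Let $M=\max(Z+U_1,0)$ and $R=\mathbf 1\{2M-Z+U_2>0\}$. Half the units have $U=(0,-\tfrac12)$ and leave only if treated. The other half have $U=(-1,\tfrac12)$ and leave only if untreated. Let $Y^*=\mathbf 1\{U_2>0\}$. The attrition rates are equal and treatment changes nobody's outcome, but $\Delta=1$.

The example has two ingredients. A negative arrow sets two paths against each other, and a nonlinearity lets the winner differ between units. The theorems show that, given a link, these ingredients always suffice, however slight they are.

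### 4.3 Example 3: Additivity may be hidden

The library $\{(x^3+y^3)^{1/3},\,-x\}$ is additive with $\psi(x)=x^3$. Replacing the cube by a singular homeomorphism gives additive libraries whose scale has derivative zero almost everywhere. A proof therefore cannot begin by differentiating. It must first find a scale on which derivatives are informative.

### 4.4 Example 4: The conditions cannot simply be dropped

**Remark 1** (On links, dampers and small amplitudes).

1. The library of all continuous functions of one variable has no link. It is neither monotone nor additive. It licenses the test, because no variable can depend on both the dose and $U$.
2. The library $\{x+e,\ x+\sin 2\pi x\}$ has a link, and is neither monotone nor additive. By induction, each network function satisfies $p(d+1,u)=p(d,u)+k$ for a fixed integer $k$. So it has no crossing at the particular doses $0$ and $1$, and Theorem 2 fails without a damper.
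3. The library $\{(x+e)/2,\ \sin x\}$ meets all the conditions of Theorem 2. Its network functions are 1-Lipschitz in the maximum norm. So that theorem must restrict the amplitude of the values to be fitted.

## 5 When and why an assumption on mechanisms has identifying power

I first show that a library without crossings must be monotone or additive. I then show that, given a damper, every other library can do everything. Section 5.1 draws the consequences for diagnosis.

**Theorem 1** (Absence of crossing forces additivity). *Let $\mathcal L$ have a link, and let $a_m<b_m$ be two sequences tending to $0$. Suppose that either:*

1. *$\mathcal L$ is not monotone, and for every $m$ no effect set for the doses $a_m,b_m$ crosses; or*
2. *for every $m$, no effect set for the bundled doses $(a_m,b_m),(b_m,a_m)$ crosses.*

*Then $\mathcal L$ is additive.*

*Proof.* In this proof "effect set" means an effect set for one of these pairs of doses, taken in either order. None of them crosses.

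**Step 1: Matched pairs.** A *chain* in an effect set $E$ is a sequence $x_0,\dots,x_N$, $N\ge0$, with every $(x_{i-1},x_i)\in E$. Chains are monotone, because $E$ does not cross.

Call two ordered pairs $P,P'\in\mathbb R^2$ *matched*, written $P\approx P'$, if for every $\varepsilon>0$ there are two chains such that:

- they lie in one effect set and have the same number of steps;
- all their steps are shorter than $\varepsilon$;
- their pairs of endpoints lie within $\varepsilon$ of $P$ and $P'$ respectively.

The relation is symmetric and closed in $\mathbb R^4$. It is preserved by reversing both pairs, since this amounts to exchanging the doses. Transitivity will not be used.

For $P=(x,y)$ put $\sigma_P(t)=y\oplus(x\backslash t)$, so that $(t,\sigma_P(t))$ is the shifted copy of $P$ that starts at $t$. Put $P^{[j]}=(0,\sigma_P^j(0))$. Suppose $P=(x,y)\approx P'=(x',y')$. Then:

- **(M1)** It is impossible that one pair rises and the other falls.
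- **(M2)** For all network functions $h(t,w)$ and $F(s,t)$, and all parameter vectors $w,w'$,
$$(h(x,w),h(y,w))\approx(h(x',w'),h(y',w')),$$
$$(F(x,x'),F(y,y'))\approx(F(x',x),F(y',y)).$$
- **(M3)** For every $t$ between $x$ and $y$ there is $t'$ between $x'$ and $y'$ with $(x,t)\approx(x',t')$.
- **(M4)** $P^{[j]}\approx P'^{[j]}$ for every $j\ge1$.

Property (M1) holds because effect sets do not cross. For the others, take the two chains in the effect set of some $p(d,u)$.

For (M2), apply $h$ or $F$ term by term. This gives chains in the effect set of $h(p(d,u),w)$ or of $F(p(d,u),p(d,u'))$. The original chains stay in a compact set, so the new steps tend to zero with $\varepsilon$.

For (M3), cut both chains at an index where the first is nearest to $t$. Let $\varepsilon\to0$ along a sequence for which the new endpoint of the second converges.

For (M4), lay $j$ shifted copies of each chain end to end, starting at $0$. This gives chains of $jN$ steps in the effect set of $p(d,u)\oplus e$. The shifts used and the final endpoints depend continuously on the original endpoints.

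**Step 2: Matched pairs shrink together.** *If $(x_i,y_i)\approx(x_i',y_i')$, the points $x_i,x_i'$ are bounded, and $y_i'-x_i'\to0$, then $y_i-x_i\to0$.*

Suppose not. Along a subsequence, use (M3) to cut the first pairs to a fixed positive length, and pass to a limit. After reversing if necessary, we have $(x,y)\approx(x',x')$ with $x<y$.

In case 1, fixing all but one argument of some mechanism gives a network function $g$ with $g(a_0)>g(b)$ for some $a_0<b$. Let $a$ be the last maximizer of $g$ on $[a_0,b]$. Then $a<b$ and $g(t)<g(a)$ on $(a,b]$. Put $e=x\backslash a$, and use (M3) to shorten $(x,y)$ until $a<y\oplus e\le b$. Let $F(s,t)=s\oplus g(t\oplus e)$. By (M2),

$$(F(x,x'),F(y,x'))\approx(F(x',x),F(x',y)).$$

The first pair rises and the second falls, contrary to (M1).

In case 2, take chains $(s_i)$ and $(s_i')$ of $N$ steps that approximate $(x,y)$ and $(x',x')$ in the effect set of $p(d',d'',u)$, where $d',d''$ are the components of the dose. Exchanging these components reverses every pair of that set. Hence $s_i\oplus s'_{N-i}$ and $s'_i\oplus s_{N-i}$ are both chains in the effect set of $p(d',d'',u)\oplus p(d'',d',u')$. Their endpoints approximate the rising pair $(x\oplus x',y\oplus x')$ and the falling pair $(x'\oplus y,x'\oplus x)$. So this effect set crosses, a contradiction.

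**Step 3: A provisional scale.** *There is a continuous strictly increasing $\varphi$, with $\varphi(0)=0$, such that:*

- **(S1)** *if $\varphi(y)-\varphi(x)=\varphi(y')-\varphi(x')$, then $(x,y)\approx(x',y')$;*
- **(S2)** *if $\varphi(t)=j(\varphi(y)-\varphi(x))$ for an integer $j\geq1$, then $(x,y)^{[j]}\approx(0\oplus0,\ t\oplus0)$.*

Let $\tau_m=\sigma_{(a_m,b_m)}$. This is an increasing homeomorphism of $\mathbb R$ with $\tau_m(t)>t$, and $\tau_m(t)\to t$ uniformly on compact sets. Its graph is the effect set of $d\oplus u$, where in case 2 $d$ denotes the first component of the dose. The orbit $\tau_m^k(0)$, $k\in\mathbb Z$, increases from $-\infty$ to $\infty$. Its pieces, run forward or backward, are chains. Let $\nu_m(x)$ be the largest $k$ with $\tau_m^k(0)\le x$. For $I=[x,y]$ write $\nu_m(I)=\nu_m(y)-\nu_m(x)$. Note that $\nu_m(1)\to\infty$.

Fix $I=[x,y]$ with $x<y$. Every point $t$ is interior to an interval $I'$ such that

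$$\nu_m(I')<\nu_m(I)\quad\text{for all large }m.\tag{3}$$

Otherwise, for each $i$, infinitely many $m$ satisfy $\nu_m([t-1/i,t+1/i])\ge\nu_m(I)$. Take the orbit pieces of $\nu_m(I)$ steps that start at the indices $\nu_m(x)$ and $\nu_m(t-1/i)$. A subsequential limit in $m$ gives $(x,y)\approx(t-1/i,t_i)$ with $|t_i-t|\le1/i$. This contradicts Step 2.

By compactness, for each compact interval $K$ there is a constant $C$ with $\nu_m(K)\le C\nu_m(I)$ for all large $m$. Taking $I=[0,1]$ shows that the nondecreasing functions $\nu_m(\cdot)/\nu_m(1)$ are locally bounded, uniformly for large $m$. By Helly's selection theorem a subsequence converges pointwise to a nondecreasing $\varphi$, with $\varphi(0)=0$ and $\varphi(1)=1$. Restrict $m$ to this subsequence.

Taking $K=[0,1]$ and arbitrary $I$ shows that $\varphi$ is strictly increasing. For each $k$, some subinterval $I$ of $[0,1]$ has $\varphi$-increment at most $1/k$. By (3), every point then has a neighbourhood with $\varphi$-increment at most $1/k$. So $\varphi$ is continuous.

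Because $\varphi$ is strictly increasing, $l_m/\nu_m(1)\to\varphi(t)$ implies $\tau_m^{l_m}(0)\to t$. Now put $k_m=\nu_m(y)-\nu_m(x)$. The orbit pieces that advance by $k_m$ from the indices $\nu_m(x)$ and $\nu_m(x')$ prove (S1). For (S2), lay $j$ shifted copies of the first piece end to end from $0$. Compare this chain with the piece from index $0$ to index $jk_m$, shifted by $s\mapsto s\oplus0$. Both have $j|k_m|$ steps in the effect set of $(d\oplus u)\oplus e$, and their endpoints converge as required.

**Step 4: Matched pairs have comparable lengths.** Write $|P|=|\varphi(y)-\varphi(x)|$ for $P=(x,y)$. *There are $\kappa,\eta\in(0,1)$ such that*

$$P\approx P'\quad\Longrightarrow\quad|P'|\ge\kappa\min(|P|,\eta).\tag{4}$$

By (M3) it suffices to treat $0<|P|\le\eta$. If no constants work, there are $P_i\approx P_i'$ with $0<|P_i|\to0$ and $|P_i'|/|P_i|\to0$. Choose $r>0$ with $[-r,r]\subset\varphi(\mathbb R)$, and put $j_i=\lfloor r/|P_i|\rfloor$. For large $i$, let $t_i$ and $t_i'$ be the points whose $\varphi$-values are $j_i$ times the signed $\varphi$-lengths of $P_i$ and $P_i'$. Then $|\varphi(t_i)|\to r$ and $t_i'\to0$. By (S2) and (M4),

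$$(0\oplus0,t_i'\oplus0)\approx {P_i'}^{[j_i]},\qquad {P_i'}^{[j_i]}\approx P_i^{[j_i]},\qquad P_i^{[j_i]}\approx(0\oplus0,t_i\oplus0).$$

Three applications of Step 2 give $t_i\oplus0\to0\oplus0$. Hence $t_i\to0$, a contradiction.

**Step 5: Regularity on the new scale.** From here on, relabel every value $x$ as $\varphi(x)$. All variables then range over the open interval $J=\varphi(\mathbb R)$, and $|P|$ is ordinary length.

*If a network function $h(x,w)$ depends on $x$ for some $w$, then all the maps $h(\cdot,w)$ are strictly monotone in one direction and bi-Lipschitz, with constants independent of $w$.*

Choose $w_0$ and $x_0<x_1$ with $h(x_1,w_0)-h(x_0,w_0)=s(x_1-x_0)$ and $s\ne0$. Consider the $\lfloor(x_1-x_0)/\delta\rfloor$ consecutive increments of $h(\cdot,w_0)$ over steps of length $\delta$ from $x_0$. Their average is $(s+o(1))\delta$ as $\delta\downarrow0$. By the intermediate value theorem, the increment over some $[x_\delta,x_\delta+\delta]$ equals this average.

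By (S1) and (M2), every pair $(h(x,w),h(x+\delta,w))$ is matched with $(h(x_\delta,w_0),h(x_\delta+\delta,w_0))$. For small $\delta$ the latter has length between $|s|\delta/2$ and $2|s|\delta<\kappa\eta$. By (M1), and by (4) applied in both directions, $h(x+\delta,w)-h(x,w)$ has the sign of $s$ and magnitude between $\kappa|s|\delta/2$ and $2|s|\delta/\kappa$. Subdividing extends this to steps of any length.

**Step 6: The additive scale.** Let $T_{x,y}$ be the shift that takes $x$ to $y$. Let $D$ be the Borel set of $(x,y)\in J^2$ such that $T_{x,y}$ is differentiable at $x$.

Each shift is differentiable almost everywhere. By Fubini's theorem, for almost every $x$, the shift by $e$ is differentiable at $x$ for almost every $e$. By Step 5, $e\mapsto x\oplus e$ is a Lipschitz bijection of $J$, so it maps null sets to null sets. Thus $D$ has full measure. By Fubini's theorem again, there is a point $o$ for which

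$$B=\{x:(o,x)\in D\text{ and }(x,o)\in D\}$$

has full measure. On $B$ define $\alpha(x)=T_{o,x}'(o)$ and $\beta(x)=T_{x,o}'(x)$. These are measurable, and by Step 5 they lie between positive constants.

Let $h(x,w)$ depend on $x$. Call $(x,w)$ *good* if $x\in B$, $h(x,w)\in B$, and $\partial_xh(x,w)$ exists. For each $w$ almost every $x$ is good, since $h(\cdot,w)$ is bi-Lipschitz. For good $(x,w)$, the loop

$$\ell=T_{h(x,w),o}\circ h(\cdot,w)\circ T_{o,x}$$

fixes $o$. Its derivative there is $\lambda=\alpha(x)\,\partial_xh(x,w)\,\beta(h(x,w))$, which is nonzero and has a sign determined by $h$.

In fact $\lambda$ itself is determined by $h$. Suppose two loops $\ell_1,\ell_2$ had derivatives with $|\lambda_2|<|\lambda_1|$, and choose $k$ with $|\lambda_2/\lambda_1|^k<\kappa$. Both loops arise from the network function $h(t\oplus e,w)\oplus e'$ by fixing parameters. So their $k$-th iterates also arise from a single network function. By (S1) and (M2),

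$$(o,\ell_1^k(o+\delta))\approx(o,\ell_2^k(o+\delta)).$$

As $\delta\downarrow0$, the ratio of the second length to the first tends to $|\lambda_2/\lambda_1|^k$. This contradicts (4).

Write $\lambda_h$ for the common value. The identity function gives $\alpha\beta=\lambda_{\mathrm{id}}$ on $B$. With $\gamma_h=\lambda_h/\lambda_{\mathrm{id}}$, every good point therefore satisfies

$$\beta(h(x,w))\,\partial_xh(x,w)=\gamma_h\,\beta(x).$$

Put $\psi(x)=\int_0^x\beta$. This function is strictly increasing and Lipschitz, and $\psi'=\beta$ outside a null set. The preimage of that set under $h(\cdot,w)$ is also null. So for each $w$ the Lipschitz function $x\mapsto\psi(h(x,w))-\gamma_h\psi(x)$ has derivative zero almost everywhere, and is constant. If $h$ does not depend on $x$, the same holds with $\gamma_h=0$.

Apply this to each argument of a mechanism $f$, treating the others as parameters. It gives numbers $\gamma_i$ such that $\psi(f(x))-\sum_i\gamma_i\psi(x_i)$ depends on none of the $x_i$. This is (1), with the scale $\psi\circ\varphi$ on the original line. □

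One crossing might seem an isolated defect. The next theorem shows that, given a damper, it is enough to build everything else.

**Theorem 2** (Exact interpolation). *Let $\mathcal L$ have a link and a damper, and be neither monotone nor additive. For every finite $S\subset\mathbb R^k$ and every $y\in\mathbb R$ there is $\delta>0$ such that every function $S\to(y-\delta,y+\delta)$ is the restriction of a network function.*

*Proof.* Translate the line so that the iterates of the damper tend to $0$. Replacing $\rho$ by $\rho\circ\rho$, we may take it strictly increasing. Call $S$ *free* if the conclusion holds for $S$ and every $y$. Single points are free.

For any real $a<b$, some effect set for the doses $a,b$ crosses. Otherwise none would cross for the doses $\rho^m(a),\rho^m(b)$, and Theorem 1 would make $\mathcal L$ additive. By Lemma 3, $\{a,b\}$ is free. Projecting on a coordinate shows that every two-point subset of $\mathbb R^k$ is free.

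Now let $|S|\ge3$, and suppose all proper subsets of $S$ are free. Let $V\subset\mathbb R^S$ consist of the restrictions of network functions. It contains the constants, and is closed under applying network functions pointwise. A *spike at $t$* is an element of $V$ that is constant on $S\setminus\{t\}$ and has a different value at $t$. If there is a spike at $t$, apply the two-point case to its two values. For all $r$ near $0$, this puts in $V$ the vector $\chi_{t,r}$ that equals $r$ at $t$ and $0$ elsewhere.

*(i) There is a spike at some point.* Suppose there is none.

First, two elements $v,v'\in V$ that agree off one point $t$ must also agree at $t$. Since $\rho$ is one-to-one, we may replace them by $\rho^m(v),\rho^m(v')$ and assume all their values are near $0$. The numbers $v(s)\backslash(0\oplus0)$ are then near $0$. As $S\setminus\{t\}$ is free, some $w\in V$ takes these values off $t$. Both $v\oplus w$ and $v'\oplus w$ equal $0\oplus0$ off $t$. Neither is a spike, so both equal $0\oplus0$ at $t$. Hence $v(t)=v'(t)$.

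Next fix distinct $s,t\in S$. As $S\setminus\{t\}$ is free, some $v\in V$ has a constant value $a$ off $\{s,t\}$ and has $v(s)=b\ne a$. Take $p(d,u)$ whose effect set for the doses $a,b$ crosses, and let

$$\Omega=\{u:p(a,u)=p(b,u)\}.$$

This set is closed and is not the whole parameter space. It is nonempty by the intermediate value theorem.

Let $u_0\in\Omega$. The vector $p(v,u_0)$ is constant off $t$, hence constant, so $p(v(t),u_0)=p(a,u_0)$. Let $u$ be near $u_0$. As $\{s,t\}$ is free, there is a tuple $w$ of elements of $V$ with $w(t)=u_0$ and $w(s)=u$. The vectors $p(v,w)$ and $p(a,w)$ agree at $t$, and also off $\{s,t\}$. They therefore agree at $s$, which says that $u\in\Omega$. So $\Omega$ is open, contrary to the connectedness of Euclidean space.

*(ii) There is a spike at every point.* Let there be a spike at $t$, and let $s\ne t$. Choose $v\in V$ with a constant value $a$ off $\{s,t\}$ and $v(s)\ne a$. After applying $\rho^m$, all values of $v$ are near $0$, and so is $r=v(t)\backslash(a\oplus0)$. Then $v\oplus\chi_{t,r}$ is a spike at $s$.

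*(iii) $S$ is free.* Write $S=\{s_1,\dots,s_N\}$ and form

$$\big(\cdots(\chi_{s_1,r_1}\oplus\chi_{s_2,r_2})\oplus\cdots\oplus\chi_{s_N,r_N}\big)\oplus e.$$

Choose $e$ so that this is the constant $y$ when all $r_i=0$. Its value at $s_i$ is a continuous strictly increasing function of $r_i$ alone. These vectors therefore fill a neighbourhood of the constant $y$. □

**Corollary 1** (Every finite causal model is reproduced). *Let $\mathcal L$ be as in Theorem 2. Take any acyclic structural model with finitely many variables, each of which, exogenous or not, has finitely many values. Code the values of each root by any distinct real numbers. The values of each other variable can then be coded by distinct real numbers, in any prescribed order, so that its structural equation is the restriction of a network function of the same parents.*

*Proof.* Proceed in causal order. For each variable, apply Theorem 2 to the product $S$ of its parents' sets of codes, and choose its own codes in $(-\delta,\delta)$. □

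The new model differs from the old only by the hidden nodes inside each equation. All interventional and counterfactual distributions of the original variables are unchanged.

For the next statement allow $K\ge2$ arms, with fixed scalar doses $d_1<\dots<d_K$. A *binary measurement* is a variable $\mathbf 1\{p(d_z,U)>c\}$ or its complement.

**Corollary 2** (There are only two models for binary measurements). *Let $\mathcal L$ have a link and a damper, and fix a number of binary measurements $B_j$. The joint distributions of the potential outcomes $(B_j(z))_{j,z}$ that $\mathcal L$ can generate are:*

1. *if $\mathcal L$ is monotone or additive, exactly those in which each $B_j$ is almost surely nondecreasing in $z$ or almost surely nonincreasing in $z$;*
2. *otherwise, all distributions.*

*Proof.* In the first case Lemma 2 gives the restriction. Conversely, by (2), the variable $\mathbf 1\{d_z\oplus U_j>0\}$ follows any chosen nondecreasing pattern for a suitable value of $U_j$. Its complement gives the nonincreasing patterns, and the joint distribution of the $U_j$ is arbitrary. In the second case apply Corollary 1, with one exogenous variable that lists all of a unit's potential outcomes. □

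In the second case, therefore, the library does not narrow any bound computed from binary measurements. For a binary outcome subject to attrition, the sharp bounds on the average treatment effect remain the worst-case bounds of Horowitz and Manski (2000).

### 5.1 Diagnosis

The main result does not need a damper.

**Theorem 3** (Validity of the attrition test). *For a library $\mathcal L$ with a link, the following are equivalent.*

1. *$\mathcal L$ licenses the test.*
2. *Nearly equal rates imply small bias. In every experiment with outcomes in $[0,1]$ and $P(R(0)=R(1)=0)>0$,*
$$\big|\Delta-E[Y^*(1)-Y^*(0)\mid R(0)=R(1)=0]\big|\le\frac{|\pi_1-\pi_0|}{\max(\pi_0,\pi_1)}.$$
3. *There are no defiers. In every experiment, $R(1)\ge R(0)$ almost surely or $R(1)\le R(0)$ almost surely.*
4. *Causation implies dependence. For every network function $p$, all doses and every $U$, if $p(d_0,U)$ and $p(d_1,U)$ have the same distribution then they are almost surely equal.*
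5. *$\mathcal L$ is monotone or additive.*

*If these fail, then for every $\varepsilon\in(0,\tfrac12)$ there is an experiment with attrition rate $\varepsilon$ in both arms, a binary outcome unaffected by treatment, and $\Delta=\varepsilon/(1-\varepsilon)$.*

*Proof.* $(5\Rightarrow3,4)$: By Lemma 2, $p(d_0,U)$ and $p(d_1,U)$ are ordered in the same way for all units. This gives 3. It also gives 4, since ordered random variables with the same distribution are almost surely equal.

$(3\Rightarrow1,2)$: Suppose $R(1)\le R(0)$; the other case is symmetric. The control respondents are exactly the units who respond in both arms. Such units form a share $\pi_0/\pi_1$ of the treated respondents, so the others move the treated mean by at most $1-\pi_0/\pi_1$. This gives 2. If $\pi_0=\pi_1$, then $R(0)=R(1)$ almost surely, and randomization gives 1.

Finally suppose 5 fails. By Theorem 1 with $a_m=0$ and $b_m=1/m$, some effect set crosses. By Lemma 3, some effect set contains $(0,\delta)$, $(\delta,0)$ and $(0,0)$ with $\delta>0$. Give three corresponding parameter values the probabilities $\varepsilon$, $\varepsilon$ and $1-2\varepsilon$, and use the threshold $\delta/2$. The first type leaves only if treated, the second only if untreated, and the third never. Let $Y^*$ be an extra coordinate of $U$ that indicates the second type. Then $\pi_0=\pi_1=1-\varepsilon$, every treatment effect on $Y^*$ is zero, and $\Delta=\varepsilon/(1-\varepsilon)$. So 1–4 all fail. □

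This bias is the largest possible. With a binary outcome, no effect and attrition rate $\varepsilon$ in both arms, $\Delta=E[Y^*(R(0)-R(1))]/(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$.

Corollary 2 does not distinguish monotonicity from additivity. Richer designs do.

**Theorem 4** (Bundled treatments and binary mediators). *Among libraries with a link, those that license the test in each of the four settings are exactly those shown in Table 1.*

| | Continuous mediators only | Binary mediators allowed |
|---|---|---|
| **Scalar dose** | Monotone or additive | Monotone |
| **Bundled doses allowed** | Additive | None |

Table 1: Libraries with a link for which equal attrition rates imply comparable arms in every experiment.

*Proof.* The upper left cell is Theorem 3. In the lower left cell, Lemma 2 and the argument for $3\Rightarrow1$ show that additive libraries license the test. Any other library has a crossing, by case 2 of Theorem 1, and the counterexample in Theorem 3 applies. In the upper right cell, monotone libraries license the test because $\mathbf 1\{x>0\}$ is nondecreasing.

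It remains to treat binary mediators when the library is not monotone or the dose is bundled. In either case, for suitable doses, there are network functions $V_+$ and $V_-$ of the dose that treatment strictly raises and strictly lowers. They are the dose and a locally reversing section of a mechanism, or the two components of the dose. Put

$$M_\pm=\mathbf 1\{V_\pm\oplus U_\pm>0\},\qquad R=\mathbf 1\{M_+\oplus M_->0\oplus0\}=\max(M_+,M_-).$$

By (2), there is a type of unit for which $M_+$ rises from $0$ to $1$ while $M_-=0$. There is another for which $M_-$ falls from $1$ to $0$ while $M_+=0$. Give each probability one half, and let $Y^*$ indicate the second. The rates are equal, the effect is zero, and $\Delta=1$. □

These counterexamples use discrete errors. Given a damper, assuming independent normal errors would not save the test.

**Proposition 1** (Prescribed error distributions). *Let $\mathcal L$ be as in Theorem 2, let $\mu$ be any atomless distribution on $\mathbb R$, and let $d_0\ne d_1$. There is an experiment with these doses, whose only exogenous variables are two independent draws from $\mu$, in which $\pi_0=\pi_1>0$, treatment does not affect a binary outcome, and $\Delta>0$.*

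*Proof.* Normalize $\rho$ as in Theorem 2, and call the draws $W,W'$. Choose $w_0\ne w_1$ in the support of $\mu$. By Theorem 2 there is a network function $q$ with

$$q(d_0,w_0)=q(d_1,w_1)=\delta>0,\qquad q(d_0,w_1)=q(d_1,w_0)=0.$$

Put $A_z=q(d_z,W)\oplus W'$. Conditioning on $W$ shows that each $A_z$ is atomless. Choose $c_0$ strictly between $0\oplus w_0$ and $\delta\oplus w_0$. By continuity, both $\{A_0>c_0>A_1\}$ and $\{A_0<c_0<A_1\}$ have positive probability.

Choose $c_1$ with $P(A_1>c_1)=P(A_0>c_0)$. Whether $c_1\ge c_0$ or $c_1\le c_0$, these two events differ on a set of positive probability. Since their probabilities are equal, $P(A_0>c_0,\ A_1\le c_1)>0$.

For large $m$, Theorem 2 gives a network function $r$ with $r(d_z)=\rho^m(c_z)\backslash(0\oplus0)$ for $z=0,1$. By (2),

$$R(z)=\mathbf 1\{\rho^m(A_z)\oplus r(d_z)>0\oplus0\}=\mathbf 1\{A_z>c_z\}.$$

Let $Y^*=\mathbf 1\{A_0>c_0\}$ in both arms. It is zero for all control respondents, and equals one for a positive share of treated respondents. □

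## 6 Discussion

A researcher who relies on equal attrition rates should say why cancellation is not a concern. Stability answers that cancellation does not occur by accident. Monotonicity answers that there is nothing to cancel. Additivity answers that whatever cancels does so for every unit. The last two answers also cover rates that are only approximately equal, by statement 2 of Theorem 3. Excluding exact cancellation does not. A slight change in the type probabilities of the counterexample makes the rates slightly unequal and leaves the bias almost intact.

Table 1 shows that the choice between these answers depends on the design. When two different programmes are compared, some components typically rise while others fall, and monotone mechanisms give no protection. When attrition depends on intermediate yes-or-no events, such as moving house or finding a job, additivity alone gives none.

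The results concern assumptions of one kind. The same library is available at every node, and the number of hidden nodes is unbounded. Knowledge that limits the hidden structure, or assigns particular mechanisms to particular nodes, can license the test in other ways. The counterexamples for a nearly additive library may also require many nodes, and the proofs do not bound their number. Finally, the test concerns comparability among respondents in the population. It does not make respondents representative of the units who left.

## 7 Conclusion

This study asked which assumptions on causal mechanisms can replace stability in diagnosing attrition when the graph is unknown. For continuous mechanisms that can build a link, a scalar dose, and threshold-crossing attrition, the answer is monotonicity or additivity on a common scale. These are also the only such assumptions that exclude defiers, and the only ones under which causation always implies dependence. When the mechanisms can also damp effects, every other assumption of this kind is compatible with every finite causal model. To go further, a researcher needs information of another kind, such as knowledge of the hidden structure or follow-up data on the units who left.
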